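# Lower bounds for locating a service facility and a rapid transit line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of placing a facility and a straight highway of length $\ell$ so as to minimize the total travel time of $n$ weighted clients who walk in the $L_1$ metric. Díaz-Báñez, Korman, Pérez-Lantero and Ventura solved it in $O(n^3)$ time and studied experimentally how the optimal cost varies with $\ell$. For every fixed highway speed $v>1$, we construct weighted instances in which the optimal cost, as a function of $\ell$, has $\Omega(n^4)$ breakpoints. This is tight up to a factor $\log^* n$, and the whole function can be computed in $O(n^4\log n\log^* n)$ time. For a single length, we prove that the maximum number of strict local minima is $\Theta(n^3)$, so no condition of local optimality can leave fewer than cubically many candidates. These bounds are unconditional. We also show that the problem is 3SUM-hard.

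*Keywords:* Geometric optimization; Facility location; Lower bounds; Parametric complexity.

## 1 Introduction

A planner has to choose a site for a facility and a rapid transit line, or highway, that leads to it. The highway is a segment of prescribed Euclidean length and arbitrary orientation, accessible only at its endpoints. Clients walk at unit speed in the $L_1$ metric and ride the highway when this is faster. The goal is to minimize the weighted sum of their travel times.

This model is due to Espejo and Rodríguez-Chía [9]. Díaz-Báñez, Korman, Pérez-Lantero and Ventura [4] corrected its original analysis (see also [10]). They used a local perturbation argument to reduce the problem to $O(n^3)$ candidates, which they examine in $O(n^3)$ time. They also computed the optimal cost of a five-point instance for several lengths, observed that it first falls and then rises, and proposed to study the balance between length and cost. Later papers treat highways that can be entered anywhere [5, 6] and the min-max criterion [7]. For uniformly distributed trips, Chen and Nie [3] determine how the best link depends on its speed. We are not aware of earlier lower bounds for the problem of [4, 9].

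We use the notation of [4]. Let $S$ be the set of clients, $w_p>0$ the weight of $p\in S$, and $v$ the speed of the highway. The facility $f$ may be assumed to be an endpoint of the highway [4, 9], and $t$ denotes the other endpoint. A *solution of length $\ell$* is a pair $(f,t)$ with $\|f-t\|_2=\ell$. The travel time of a point $p$ is
$$d_t(p,f)=\min\{\|p-f\|_1,\ \|p-t\|_1+\ell/v\}.$$
We say that $p$ *rides* if the second term is smaller, and that it *walks* otherwise.

> **The Facility and Highway Location problem (FHL-problem).** Given $n$ weighted clients, a speed $v$ and a length $\ell>0$, find a solution of length $\ell$ that minimizes $\Phi(f,t)=\sum_{p\in S}w_p\,d_t(p,f)$.

Let $\mathrm{opt}(\ell)$ be the minimum. A *breakpoint* is a length at which $\mathrm{opt}$ is not real-analytic. Local minima of $\Phi$ are always taken among solutions of the same length. Let $G$ be the grid formed by the horizontal and vertical lines through the clients.

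Our results hold for every fixed $v>1$, taken to be rational in the third. The constructions use unequal weights, and we do not assume general position.

1. The function $\mathrm{opt}$ can have $\Omega(n^4)$ breakpoints. It always has $O(n^4\log^*n)$ breakpoints, and it can be computed in $O(n^4\log n\log^*n)$ time on a real RAM (Theorems 3.2 and 3.4).
2. For one length, the maximum number of strict local minima is $\Theta(n^3)$. The bound is attained in each of the two cases of the characterization in [4] (Theorem 4.2). The running time of [4] is therefore optimal among methods that examine every local minimum.
3. The FHL-problem is 3SUM-hard. In particular, an $O(n^{3/2-\varepsilon})$-time algorithm would give a truly subcubic randomized algorithm for 6SUM on polynomially bounded integers (Theorem 5.1).

**Paper organization.** Section 2 builds instances with a prescribed cost function. Sections 3, 4 and 5 use them to prove the three results. Section 6 discusses what the results leave open.

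## 2 Instances with a prescribed cost function

Fix $v>1$. Constants in the $O$-notation may depend on $v$. Choose an odd integer $r\ge3$ so large that
$$c=\frac r{\sqrt{r^2+1}}\quad\text{and}\quad s=\frac1{\sqrt{r^2+1}}\qquad\text{satisfy}\qquad c-s>\frac1v .$$
Our highways will be close to the segment from $o=(0,0)$ to $o'=(Rc,Rs)$, where $R$ is large. We identify $q=(x_1,y_1,x_2,y_2)$ with the solution $f=(x_1,y_1)$, $t=o'+(x_2,y_2)$. Put $\xi=x_2-x_1$ and $\eta=y_2-y_1$. Then $q$ has length $R+L>0$ if and only if
$$c\xi+s\eta=L+\frac{L^2-\xi^2-\eta^2}{2R}.\tag{1}$$

For these highways, the boundary between walking and riding consists of two vertical half-lines and a segment of slope $-1$. The positions of these three pieces are measured by
$$z_1=\frac{x_1+x_2-\eta+L/v}2,\qquad z_2=\frac{x_1+x_2+\eta+L/v}2,\qquad z_3=z_1+y_2=z_2+y_1 .$$

A *scheme* consists of a product $D\subset\mathbb R^4$ of compact intervals, a real number $K$, and convex piecewise linear functions $A_1,A_2,B_1,B_2,H_1,H_2,H_3:\mathbb R\to\mathbb R$. A *kink* of such a function is a point where its slope changes. The *size* of the scheme is the total number of kinks, and its *cost* is
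$$\Psi(q,L)=A_1(x_1)+A_2(x_2)+B_1(y_1)+B_2(y_2)-\sum_{j=1}^3H_j(z_j)-K(\xi^2+\eta^2).$$

**Lemma 2.1.** *There is a constant $C_0=C_0(v)$ with the following property. For every scheme of size $N$ with $D\subseteq[-b,b]^4$, $b\geq 1$, and every $R\ge C_0b$, there are at most $N+O(1)$ weighted clients and a polynomial $\Gamma$ such that:*

*(a) If $q\in D$ has length $R+L$, then $\Phi(q)=\Psi(q,L)+\Gamma(L)$.*

*(b) If $D$ contains a solution of length $\ell$, then it contains every optimal solution of length $\ell$.*

*(c) For $q$ in the interior of $D$, the point $f$ lies on a vertical line of $G$ if and only if $x_1$ is a kink of $A_1$. The analogous statements hold for the other three coordinates.*

**Proof.** Write each of the seven functions as an affine function plus terms $\omega|\cdot-k|$ with $\omega>0$, one for each kink $k$. On $D$ we have $|L|<3b$ and $|z_j|<4b$. We may thus absorb into the affine parts all terms of $A_i,B_i$ with $|k|>b$ and all terms of $H_j$ with $|k|>4b$. If $C_0$ is large and $q\in D$, then all points of $[-b,b]^2$ walk and all points of $o'+[-b,b]^2$ ride.

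*Convex terms.* For a term $\omega|\cdot-k|$ of $A_1$, $B_1$, $A_2$ or $B_2$, put a client of weight $\omega$ at
$$(k,-b),\qquad(-b,k),\qquad o'+(k,-b)\qquad\text{or}\qquad o'+(-b,k),$$
respectively. On $D$ it contributes that term plus an affine function of $(q,L)$.

*Concave terms.* For a term $\omega|\cdot-k|$ of $H_j$, put a client of weight $\omega$ at $p_j$, where
$$p_1=\Big(\tfrac R2\big(c-s+\tfrac1v\big)+k,\ Rs+b\Big),\quad p_2=\Big(\tfrac R2\big(c+s+\tfrac1v\big)+k,\ -b\Big),\quad p_3=\Big(\tfrac R2\big(c+\tfrac1v\big)+k,\ \tfrac{Rs}2\Big).$$
Since $c-s>1/v$ and $C_0$ is large, these points are to the right of $f$ and to the left of $t$. The point $p_1$ is at least as high as both endpoints, $p_2$ is at most as high as both, and $p_3$ lies between them. So the walking time and the riding time of $p_j$ are affine in $(q,L)$. Subtracting the second from the first gives $2(k-z_j)$. Their minimum is therefore an affine function minus $|z_j-k|$.

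*The quadratic term.* The total cost on $D$ is now $\Psi+K(\xi^2+\eta^2)$ plus an affine function of $(q,L)$. Up to a constant, two clients of equal weight at $(-b,\pm b)$ add a positive multiple of $x_1$, and two at $(b,\pm b)$ add a negative multiple. The other coordinates are treated in the same way, with an additional term depending only on $L$ for clients near $o'$. With at most eight clients we can thus make the linear part in $q$ equal to $2KR(c\xi+s\eta)$. By (1), this equals $2KRL+KL^2-K(\xi^2+\eta^2)$, so (a) holds.

*Guards.* Let $W\geq1$ be an upper bound on the total weight used so far, and let $C>1+2/s$ be a large constant. Let $D_f$ and $D_t$ be the rectangles to which $D$ confines $f$ and $t$. Put two clients of weight $2CW$ at opposite corners of $D_f$, and two of weight $CW$ at opposite corners of $D_t$. If the first two walk and the last two ride, these guards contribute
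$$\text{const}+2CW\ell/v+4CW\operatorname{dist}_1(f,D_f)+2CW\operatorname{dist}_1(t,D_t).\tag{2}$$
Hence (a) still holds. Statement (c) follows from the list of client positions.

It remains to prove (b). Let $(f,t)$ be optimal for a length $\ell$ that occurs in $D$, so that $\ell=R+O(b)$, and write $d(p)=d_t(p,f)$. A solution of this length in $D$ costs at most $2CW\ell/v+O(CWb+WR)$. Since $d$ is 1-Lipschitz, $(f,t)$ costs at least $2CW(2d(o)+d(o'))-O(CWb)$. Therefore
$$2d(o)+d(o')\le\ell/v+O(b+R/C).$$
The error term is an arbitrarily small fraction of $R$ when $C$ and $C_0$ are large. If $o$ rode, the left side would be at least $2\ell/v$. If both $o$ and $o'$ walked, it would be at least $R(c+s)>R$. Thus $o$ walks, $o'$ rides, and $2\|f-o\|_1+\|t-o'\|_1=O(b+R/C)$. It follows that the guards near $o$ walk and those near $o'$ ride, so (2) applies to $(f,t)$.

Let $a=\operatorname{dist}_1(f,D_f)+\operatorname{dist}_1(t,D_t)$. Moving $f$ and $t$ to the nearest points of their rectangles changes the length by at most $a$. On $D$ the length is monotone in each coordinate, with rate at least $s/2$. Hence, moving straight towards the corner of $D$ of least or greatest length, we restore the length $\ell$ after a further $L_1$ displacement of at most $2a/s$. The guards save at least $2CWa$, and the other clients lose at most $W(1+2/s)a$. Optimality gives $a=0$. $\square$

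It is easier to calculate after letting $R\to\infty$ in (1). The *limit problem at $L^*$* is to minimize $\Psi(q,L^*)$ over the points $q\in D$ with $c\xi+s\eta=L^*$.

Let $q^*$ be a strict local minimum of the limit problem that is interior to $D$. A coordinate of $q^*$ is *pinned* if it is a kink of its function $A_i$ or $B_i$. We call $q^*$ a *well* if the following two conditions hold:

- Some coordinate is not pinned, and no $z_j(q^*,L^*)$ is a kink of $H_j$.
- For some $\mu>0$, all feasible $q$ near $q^*$ satisfy $\Psi(q,L^*)-\Psi(q^*,L^*)\ge\mu\sum_{j\text{ pinned}}|q_j-q_j^*|$.

**Lemma 2.2.** *Let $q^*$ be a well and $\mathcal N\subset D$ a sufficiently small closed cube centered at $q^*$. There is $\delta>0$ such that the following hold whenever $R\ge1/\delta$, $|L-L^*|\le\delta$, and $E:D\to\mathbb R$ is $\delta$-Lipschitz in the $L_1$ norm.*

*(a) Some point of $\mathcal N$ satisfies (1). Every minimizer of $\Psi(\cdot,L)+E$ among these points is interior to $\mathcal N$ and agrees with $q^*$ in the pinned coordinates.*

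*(b) If $q^*$ is the only global minimum of the limit problem, then every minimizer of $\Psi(\cdot,L)+E$ among the points of $D$ satisfying (1) lies in $\mathcal N$.*

**Proof.** Choose a coordinate that is not pinned, and let $q'$ denote the other three. Near $(q,L,1/R)=(q^*,L^*,0)$, equation (1) determines the chosen coordinate as a smooth function of $(q',L,1/R)$, by the implicit function theorem. In this neighborhood
$$\Psi=\sum_{j\text{ pinned}}\omega_j|q_j-q_j^*|+\Theta(q',L,1/R),$$
where $\Theta$ is smooth. At the base point, the growth condition gives $|\partial\Theta/\partial q_j|\le\omega_j-\mu$ for each pinned $j$. For small $\mathcal N$ and $\delta$, the bound $\omega_j-\mu/2$ holds throughout, while $E$ is $O(\delta)$-Lipschitz in $q'$. At an interior point of $\mathcal N$ with $q_j\ne q_j^*$ for some pinned $j$, moving $q_j$ towards $q_j^*$ therefore decreases $\Psi+E$.

We show next that the minimizers converge to $q^*$ as $\delta\to0$. The feasible point whose coordinates $q'$ are those of $q^*$ converges to $q^*$, and the oscillation of $E$ tends to zero. So every accumulation point of minimizers is feasible for the limit problem and costs at most $\Psi(q^*,L^*)$. If $\mathcal N$ is small, the only such point of $\mathcal N$ is $q^*$. This proves (a). The same argument with $D$ in place of $\mathcal N$ proves (b). $\square$

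Our schemes use chords and tangents of a parabola, as in the standard lifting map [8]. Let $Z\subset\mathbb R$ be finite, with $|Z|\ge2$. Let $P_Z$ be the piecewise linear interpolation of $x^2$ at $Z$, with its two outer pieces extended to infinity. Let $Q_Z(x)=\max_{a\in Z}(2ax-a^2)$. Both functions are convex, and
$$P_Z(x)=x^2+\pi_Z(x),\qquad Q_Z(x)=x^2-\operatorname{dist}(x,Z)^2,\tag{3}$$
where $\pi_Z(x)=(x-a)(a'-x)\geq 0$ between consecutive elements $a<a'$ of $Z$. The kinks of $P_Z$ are the non-extreme elements of $Z$. The kinks of $Q_Z$ are the midpoints of consecutive elements.

From now on $m$ is a positive integer, and
$$M=m+1,\qquad Z=\{0,1,\dots,M\},\qquad Z'=\{-rM,\dots,rM\},\qquad TZ=\{Tk:k\in Z\}.$$

## 3 The cost as a function of the length

### 3.1 A quartic lower bound

We construct $m^3$ wells, each globally optimal for its own length, that all have $z_2=0$. When the length varies near any of these $m^3$ values, the lower half-line of the boundary between walking and riding sweeps over one and the same location. A single group of $m$ light clients placed there will create $m$ breakpoints each time.

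Define the constants
$$\varepsilon=\frac1r,\quad\rho=\frac cv,\quad g=\frac{1-\varepsilon}2,\quad\gamma=\frac{1-\varepsilon}{1+\rho},\quad K=\frac1{1+\varepsilon^2+\varepsilon\gamma},\quad\kappa=K(1+\varepsilon^2).$$
They all lie in $(0,1)$, and $g<1/2$. Let $T=16M$, and choose $U$ with $(1-\rho)U>8MT$ and $KU\ge1+2MT/g$. For $i\in Z$ put
$$u_i=-\tfrac{1+\rho}2\,iU,\qquad u_i'=\tfrac{1-\rho}2\,iU .$$
The scheme has $H_1=H_2=0$ and
$$A_1=\frac{2K}{1+\rho}P_{\{u_i\}},\quad A_2=\frac{2K}{1-\rho}Q_{\{u_i'\}},\quad B_1=\frac1gP_{TZ},\quad B_2=P_Z,\quad H_3=\frac1gQ_{TZ}.$$
Its box $D$ is given by $x_1,x_2\in[-MU,MU]$, $y_1\in[0,MT]$ and $y_2\in[0,M]$.

**Lemma 3.1.** *Let $i,j,k\in\{1,\dots,m\}$, $\eta^*=k-jT$ and $L^*=c(iU-\gamma\eta^*)$. The limit problem at $L^*$ has a unique global minimum. This minimum is a well, its pinned coordinates are $x_1=u_i$, $y_1=jT$ and $y_2=k$, and it satisfies $z_2=0$.*

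**Proof.** Since $s/c=\varepsilon$, the constraint reads
$$\xi=iU+\xi_0,\qquad\text{where}\quad\xi_0=-\gamma\eta^*-\varepsilon\eta .$$
On $D$ we have $|\xi_0|\le2MT$.

First fix $y_1$ and $y_2$, and hence $\xi$. The function $x_1\mapsto A_1(x_1)+A_2(x_1+\xi)$ is convex. At $x_1=u_i$ we have $x_2=u_i'+\xi_0$. Since $|\xi_0|<(1-\rho)U/4$, the function $A_2$ is affine near this point, with slope $2iKU$. The slopes of $A_1$ to the left and right of $u_i$ are $-(2i+1)KU$ and $-(2i-1)KU$. So the sum has one-sided slopes $-KU$ and $KU$ at $u_i$. The only other term of $\Psi$ that varies is $H_3(z_3)$, and it changes at rate at most $2MT/g\le KU-1$. Thus moving $x_1$ to $u_i$ decreases $\Psi$ by at least $|x_1-u_i|$, and the resulting point is in $D$.

Now assume $x_1=u_i$, and put $\varphi=\eta-\eta^*$. Since $u_i+u_i'=-\rho iU$ and $L^*/v=\rho(iU-\gamma\eta^*)$,
$$2z_2=\xi_0+\eta-\rho\gamma\eta^*=(1-\varepsilon)\eta-(1+\rho)\gamma\eta^*=(1-\varepsilon)\varphi .$$
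Hence $z_2=g\varphi$ and $z_3=y_1+g\varphi$. Below, constants may depend on $i,j,k$. We have $A_2(x_2)-K\xi^2=\text{const}-K\xi_0^2$. Substituting $\xi_0=-(\gamma+\varepsilon)\eta^*-\varepsilon\varphi$ and $\eta=\eta^*+\varphi$ gives
$$K(\xi_0^2+\eta^2)=\text{const}+2\eta^*\varphi+\kappa\varphi^2 .$$
Together with (3), this yields
$$\Psi=\text{const}+y_2^2-2(y_1+\eta^*)\varphi-(g+\kappa)\varphi^2+\pi_Z(y_2)+\frac{\pi_{TZ}(y_1)+\operatorname{dist}(z_3,TZ)^2}g .$$

Write $y_1=jT+e$ and $y_2=k+h$. Then $\varphi=h-e$, $y_1+\eta^*=k+e$, and $y_2=k+e+\varphi$. The excess of $\Psi$ over its value at $e=h=0$ is therefore
$$\Delta=2ke+e^2+(1-\kappa-g)\varphi^2+\pi_Z(y_2)+\frac{\pi_{TZ}(y_1)+\operatorname{dist}(z_3,TZ)^2}g .$$

Suppose that $|e|>T/2=8M$. Using $1-\kappa-g>-1/2$ and $|\varphi|\le|e|+M$, we get
$$\Delta\ge e^2-2M|e|-\tfrac12(|e|+M)^2=\tfrac12e^2-3M|e|-\tfrac12M^2>0 .$$

Suppose now that $|e|\le T/2$. Then $\pi_{TZ}(y_1)=T|e|-e^2$. Moreover, $z_3-jT=e+g\varphi=(1-g)e+gh$ has absolute value at most $T/2$, so $\operatorname{dist}(z_3,TZ)=|e+g\varphi|$. The fraction in $\Delta$ equals $T|e|/g+2e\varphi+g\varphi^2$, and thus
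$$\Delta=\frac Tg|e|+2y_2e-e^2+(1-\kappa)\varphi^2+\pi_Z(y_2)\ \ge\ |e|+(1-\kappa)\varphi^2+\pi_Z(y_2).$$
This is positive unless $e=h=0$, which proves uniqueness.

For $|h|\le1/2$ we have $\pi_Z(y_2)\ge|h|/2$, so the growth condition holds with $\mu=1/2$. The minimum is interior to $D$ and has $z_2=0$. There, $x_2$ is not a kink of $A_2$, and $z_3=jT$ is not a kink of $H_3$. So it is a well. $\square$

**Theorem 3.2.** *For every $v>1$ and $m\ge1$ there is a set of $O(m)$ weighted clients for which $\mathrm{opt}$ fails to be differentiable at $m^4$ or more lengths.*

**Proof.** The $m^3$ values $L^*$ of Lemma 3.1 are distinct, because $T>m$ and $|\gamma\eta^*|<U/2$. Choose $\delta>0$ so small that Lemma 2.2 applies to all the wells and the intervals $I=[L^*-\delta,L^*+\delta]$ are disjoint.

Consider one well. For $L\in I$ and $R\ge1/\delta$, let $q_R(L)$ be the point near the well that has the same $x_1,y_1,y_2$ and satisfies (1). Let $\zeta_R(L)$ be its value of $z_2$. These quantities, and $\Psi(q_R(L),L)$, are smooth in $(L,1/R)$. At $1/R=0$ we have
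$$\zeta_\infty(L)=\tfrac12\big(\tfrac1c+\tfrac1v\big)(L-L^*),$$
whose slope exceeds $1/2$. Hence, for large $R$, the function $\zeta_R$ has positive derivative and takes every value of $[-\delta/2,\delta/2]$ in the interior of $I$.

Now replace $H_2=0$ by
$$H_2(z)=\frac\delta m\sum_{a=1}^m\Big|z-\frac{a\delta}{2m}\Big| .$$
The new scheme has size $O(m)$. Apply Lemma 2.1 to it, with $R$ large enough for all the wells. We keep writing $\Psi$ for the cost of the old scheme, so the new cost is $\Psi+E$ with $E=-H_2(z_2)$. For each $L$, the function $E$ is $\delta$-Lipschitz.

By Lemmas 2.1 and 2.2, $q_R(L)$ is the unique optimal solution of length $R+L$ for every $L\in I$. Therefore
$$\mathrm{opt}(R+L)=\Gamma(L)+\Psi(q_R(L),L)-H_2(\zeta_R(L))\qquad(L\in I).$$
The first two terms are smooth. The last has different one-sided derivatives at each of the $m$ points where $\zeta_R$ crosses a kink of $H_2$. Summing over the $m^3$ intervals proves the theorem. $\square$

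### 3.2 The algorithm

We now show that the exponent four is correct. We work on a real RAM in which algebraic operations of bounded degree take constant time.

A *family* is the set of solutions in which a specified endpoint lies on a specified vertical line of $G$, and a specified endpoint, possibly the same one, lies on a specified horizontal line of $G$. There are at most $4n^2$ families. Lemma 2.1 of [4] states that, for every length, some optimal solution belongs to a family. Within a family, $f$ and $t$ are affine functions of the vector $(X,Y)=t-f$.

**Lemma 3.3.** *For each family, the $(X,Y)$-plane can be covered in $O(n^2\log n)$ time by $O(n^2)$ closed semialgebraic cells of constant complexity, on each of which*
$$\Phi=a_0+a_1X+a_2Y+a_3\sqrt{X^2+Y^2}$$
*with known coefficients.*

**Proof.** The formula for $d_t(p,f)$ is determined by the signs of $O(1)$ functions. These are the four coordinates of $p-f$ and $p-t$, and at most sixteen functions $a(X,Y)-\sqrt{X^2+Y^2}/v$ with $a$ affine. Ignore those that vanish identically. The zeros of each remaining function lie on a curve of degree at most two.

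A plane sweep constructs the arrangement of these $O(n)$ curves, and its vertical decomposition, in $O(n^2\log n)$ time. On each two-dimensional cell $\Phi$ has the stated form, and by continuity the form extends to the closure.

We obtain the coefficients by traversing the arrangement. Crossing an edge affects only the clients that have a curve containing that edge. The curves of one client contain $O(n)$ edges, so all updates take $O(n^2)$ time. $\square$

**Theorem 3.4.** *For any $n$ weighted clients and any speed, $\mathrm{opt}$ has $O(n^4\log^*n)$ breakpoints and can be computed in $O(n^4\log n\log^*n)$ time.*

**Proof.** For each cell of each family, consider the minimum of $\Phi$ over the points of the cell with $X^2+Y^2=\ell^2$. This is a partial function of $\ell$ whose graph is semialgebraic of constant complexity. In constant time it can be split into $O(1)$ points and analytic algebraic arcs of bounded degree. By [4, Lemma 2.1], $\mathrm{opt}$ is the lower envelope of these $O(n^4)$ functions.

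The lower envelope of $N$ algebraic arcs of bounded degree has $O(N\log^*N)$ pieces and can be computed in $O(N\log N\log^*N)$ time, by the theory of Davenport–Schinzel sequences [13]. The result follows. $\square$

## 4 The number of local minima

We now fix the length. A solution is a *vertex solution* if one of its endpoints is a vertex of $G$. It is an *edge solution* if it belongs to a family and is not a vertex solution. The counterexample in [4] shows that edge solutions cannot be ignored. We show that each kind can account for cubically many local minima.

**Lemma 4.1.** *Every instance of the FHL-problem has $O(n^3)$ strict local minima.*

**Proof.** Suppose that neither endpoint lies on a vertical line of $G$. Under small horizontal translations, each travel time is a minimum of two affine functions. So $\Phi$ is concave along these translations, and the solution is not a strict local minimum. The same applies to horizontal lines. Thus every strict local minimum belongs to a family.

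The solutions of length $\ell$ in a family form a circle $(X,Y)=\ell(\cos\theta,\sin\theta)$. On this circle, each function in the proof of Lemma 3.3 vanishes identically or at most twice. The zeros cut the circle into $O(n)$ arcs on which $\Phi=a_0+a_1\cos\theta+a_2\sin\theta$. Each arc has at most one strict local minimum in its interior. $\square$

**Theorem 4.2.** *For every $v>1$ and $m\ge1$ there is an instance with $O(m)$ weighted clients in which at least $m^3$ vertex solutions are strict local minima. The same holds for edge solutions. Hence the maximum number of strict local minima is $\Theta(n^3)$.*

**Proof.** We take $L=0$, so the constraint of the limit problem is $\eta=-r\xi$. Under this constraint,
$$z_1=\tfrac{1-r}2x_1+\tfrac{1+r}2x_2,\qquad z_2=\tfrac{1+r}2x_1+\tfrac{1-r}2x_2 .\tag{4}$$
The coefficients are integers because $r$ is odd. These linear forms satisfy
$$z_1^2+z_2^2-x_1^2-x_2^2=\tfrac{r^2-1}2(x_2-x_1)^2.\tag{5}$$

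In this proof let $T=4rM$, $\omega=1/(4rMT)$ and $\chi\in\{0,1\}$. Consider the scheme with $D=[-2MT,2MT]^4$ and
$$K=\frac{1-r^2}{2(1+r^2)},\quad A_1=P_Z,\quad B_1=0,\quad B_2=\omega P_{TZ},\quad H_1=H_2=Q_{Z'},\quad H_3=\omega Q_{TZ}.$$
Take $A_2=P_Z$ if $\chi=1$, and $A_2=Q_Z$ if $\chi=0$. The size is $O(m)$.

Let $i,j,k\in\{1,\dots,m\}$. Write $x_1=i+e_1$, $x_2=j+e_2$ and $y_2=kT+e_3$, where $|e_1|,|e_2|,|e_3|<1/(2r)$. The constraint determines $y_1$, and the resulting point is interior to $D$. By (4), $z_1$ and $z_2$ are at distance less than $1/2$ from their values at $e=0$, which belong to $Z'$. Also $|z_3-kT|=|z_1+e_3|<T/2$, and so
$$B_2(y_2)-H_3(z_3)=\omega T|e_3|-2\beta z_1,\qquad\text{where }\ \beta=\omega kT<\tfrac1{4r}.$$

Expand $A_1,A_2,H_1,H_2$ by (3). By (5) and the choice of $K$, the part $x_1^2+x_2^2-z_1^2-z_2^2-K(\xi^2+\eta^2)$ vanishes. Applying (5) again, now to $(e_1,e_2)$, gives
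$$\Psi=\text{const}+|e_1|+\chi|e_2|+\omega T|e_3|+\tfrac{r^2-1}2(e_2-e_1)^2-\beta\big((1-r)e_1+(1+r)e_2\big).$$

Suppose that $\chi=1$. Since $\beta(r+1)<1/2$, the point $e=0$ is a well, with $x_1,x_2,y_2$ pinned.

Suppose that $\chi=0$. Completing the square gives
$$\Psi=\text{const}+|e_1|-2\beta e_1+\omega T|e_3|+\tfrac{r^2-1}2\Big(e_2-e_1-\frac\beta{r-1}\Big)^2 .$$
So $e=(0,\beta/(r-1),0)$ is a well, with exactly $x_1$ and $y_2$ pinned.

In either case, take disjoint small cubes $\mathcal N$ around the $m^3$ wells. Apply Lemmas 2.1 and 2.2 with $E=0$, $R$ large and $\ell=R$. Among the solutions of length $R$ in a cube, all minimizers of $\Phi$ are interior and have the pinned coordinates of the well. By Lemma 2.1(c), they are vertex solutions if $\chi=1$ and edge solutions if $\chi=0$.

It remains to check strictness. For $\chi=1$, the three pinned coordinates determine the minimizer. For $\chi=0$, the minimizers lie on the circle of one family, and $\Phi$ is analytic on the part of that circle in $\mathcal N$. If a minimizer were not isolated, $\Phi$ would be constant on an arc from it to the boundary of $\mathcal N$. This is impossible, since all minimizers are interior. The last assertion of the theorem follows from Lemma 4.1. $\square$

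## 5 A reduction from 3SUM

Theorem 4.2 does not apply to algorithms that skip most local minima. For arbitrary algorithms we give a reduction from 3SUM, in the tradition of Gajentaan and Overmars [11]. Such a reduction no longer suggests a quadratic lower bound, since 3SUM is now known to be truly subquadratic [1]. The $k$-SUM hypothesis has also been refuted for odd $k$ [2]. To our knowledge, however, no $O(n^{3-\varepsilon})$-time algorithm is known for 6SUM.

In *Convolution-3SUM* we are given integers $\alpha_i,\beta_i,\gamma_i$, for $1\le i\le m$, of absolute value at most $V=m^{O(1)}$. The question is whether $\alpha_i+\gamma_k=\beta_{i+k}$ for some $i,k$. There is a randomized reduction, with polylogarithmic overhead, from 3SUM to this problem [12].

**Theorem 5.1.** *Fix a rational $v>1$. Convolution-3SUM reduces in linear time to computing, within inverse-polynomial additive error, the optimal cost of an FHL instance with $O(m)$ weighted clients and $O(\log m)$-bit data. Consequently, an $O(n^a)$-time algorithm for the latter task, with $a\geq1$, gives randomized algorithms that solve 3SUM in $\widetilde O(n^a)$ time and 6SUM in $\widetilde O(n^{2a})$ time on polynomially bounded integers.*

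**Proof.** Assume $m\ge2$ and that $V\geq 1$ is an integer. Put $\gamma_0=\gamma_{m+1}=3V$ and $\delta=1/(32r^2V^2)$, and let
$$Z_1=\{i+\delta\alpha_i\}_{i=1}^m,\qquad Z_2=\{j+\delta\beta_j\}_{j=1}^m,\qquad Z_3=\{k+\delta\gamma_k\}_{k=0}^{m+1}.$$
Consecutive elements of each set differ by at least $1/2$. Hence $\pi_{Z_i}\ge\operatorname{dist}(\cdot,Z_i)/4$ on the convex hull of $Z_i$.

Write $u=y_1/r$. Consider the scheme with $K=0$, $B_2=H_3=0$ and
$$A_1=P_{Z_1},\qquad A_2=P_{Z_2},\qquad B_1(y_1)=\tfrac{r^2-1}2P_{Z_3}(u),\qquad H_1=H_2=Q_{Z'}.$$
In $D$, the variables $x_1,x_2,u$ range over the convex hulls of $Z_1,Z_2,Z_3$, and $y_2=0$. For $L=0$, formula (3) gives
$$\Psi=\tfrac12(\xi^2-u^2)+\pi_{Z_1}(x_1)+\pi_{Z_2}(x_2)+\tfrac{r^2-1}2\pi_{Z_3}(u)+\operatorname{dist}(z_1,Z')^2+\operatorname{dist}(z_2,Z')^2 .$$

Let $R$ be a large constant multiple of $m^3/\delta$, and let $\ell=R$. Equation (1) becomes $c(u-\xi)=(\xi^2+r^2u^2)/(2R)$. So every solution of length $R$ in $D$ has $u=\xi+O(m^2/R)$. Conversely, if $\xi\in[1/2,m+1/2]$, the intermediate value theorem gives such a $u$ in the convex hull of $Z_3$. In particular, $D$ contains a solution of length $R$. By Lemma 2.1, $\mathrm{opt}(R)-\Gamma(0)$ is the minimum of $\Psi$ over these solutions.

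If $\alpha_i+\gamma_k=\beta_{i+k}$, take $x_1=i+\delta\alpha_i$ and $x_2=i+k+\delta\beta_{i+k}$. Then $\xi\in Z_3$. By (4), $z_1$ and $z_2$ are within $r\delta V+O(m^2/R)$ of $Z'$. Thus
$$\Psi\le2r^2\delta^2V^2+O(m^3/R)=\delta/16+O(m^3/R)<\delta/10 .$$

If there are no such $i,k$, then $|a_2-a_1-a_3|\ge\delta$ for all $a_1\in Z_1$, $a_2\in Z_2$ and $a_3\in Z_3$. So the distances of $x_1,x_2,u$ to their sets add up to at least $\delta-O(m^2/R)$. Every solution of length $R$ in $D$ then has
$$\Psi\ge\delta/4-O(m^3/R)>\delta/5 .$$

The instance and $\Gamma(0)$ can be computed in linear time. All numbers are polynomially bounded, and the weights are rationals of $O(\log m)$ bits. Changing the coordinates and $\ell$ by at most $\tau$ changes the optimum by $O(\tau\sum_pw_p)$. Rounding them to $O(\log m)$ bits therefore preserves the gap.

Finally, 6SUM on six lists of $n$ numbers is 3SUM on three lists of $n^2$ pairwise sums. $\square$

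## 6 Concluding remarks

Up to logarithmic factors, writing down the optimal cost for all lengths takes $n^4$ time in the worst case. This does not bound the time needed to find only the best length, just as Theorem 4.2 does not bound the time needed to find one optimal solution.

The breakpoints of Theorem 3.2 occur at lengths where the optimal cost is increasing. It would be interesting to know how many breakpoints the function $\min_{\ell'\le\ell}\mathrm{opt}(\ell')$ can have, since it describes a planner with a budget on the length. Our constructions also rely on unequal weights and on $v>1$. They do not settle the case of equal weights or the case $v=1$.
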